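# NO SPURIOUS STABLE STATES FOR REPULSIVE ATTENTION WITH TWO EIGENVALUES IN DIMENSION $d\ge3$, AND CONSEQUENCES FOR BILEVEL TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study repulsive softmax self-attention on $\mathbb S^{d-1}$, $d\ge3$, for positive-definite interaction matrices with at most two distinct eigenvalues. At every temperature and every eigenvalue ratio, we prove that the energy minimizer is the only second-order stationary token distribution. The proof counts the nodal domains of a screened Coulomb potential. It follows that almost every input of $n$ tokens converges to a state whose energy gap tends to zero as $n\to\infty$. We then consider simultaneous training of tokens and parameters within this class of matrices. With a polynomially decaying learning rate and a vanishing token noise, which may be stretched-exponentially small, every initial distribution tracks the moving minimizer. Under a gradient-approximation bound, the time-averaged squared training gradient then tends to zero. Without noise, both conclusions can fail however small the learning rate is, as we show using symmetric data and a purpose-built gradient oracle. None of the results assumes a density lower bound along the flow. They give convergence, but no rates.

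## 1 INTRODUCTION

A deep stack of weight-tied attention layers moves tokens like interacting particles on a sphere (Geshkovski et al., 2025). In the repulsive regime, the particles descend an energy that is strictly convex in the token distribution and has a unique minimizer (Burger et al., 2025). Anonymous (2026) takes this minimizer as the output of the network and treats training as a bilevel problem. That work proves an $O(t^{-1})$ energy bound and a training guarantee, assuming that the token density stays bounded below and that an $\dot H^{-1}$ discrepancy stays bounded at all depths.

These assumptions rule out the main difficulty by hypothesis. Tokens move continuously, so convexity in the distribution does not stop them from collecting in wells of their own potential. The kernel is smooth, and tokens in the same well exert no singular force on one another. We therefore ask two questions. Can an anisotropic repulsive flow be stable anywhere other than at its minimizer? If it cannot, does slow training keep the tokens near that minimizer?

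We answer both questions for $d\ge3$ and interaction matrices with at most two distinct eigenvalues. This class contains the isotropic matrices, their positive-definite rank-one perturbations, and all matrices that weight a subspace and its complement differently.

The argument has two stages. At fixed parameters, second-order stationarity forces a token distribution to inherit the rotational symmetry of the matrix. A planar maximum-principle argument then excludes every symmetric candidate except the minimizer. For moving parameters, a new obstruction appears: a cluster can contract so strongly during one phase of training that it survives the phase in which it is unstable. We show that this can persist forever, and that a very small noise prevents it.

Section 2 fixes the model. Section 3 classifies the stable states and treats fixed parameters. Section 4 treats training with noise, and Section 5 gives the counterexample without noise. Section 6 reviews earlier work and Section 7 concludes. The dynamical proofs are in the appendices.

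## 2 BACKGROUND AND PROBLEM SETTING

Let $S=\mathbb S^{d-1}$, with uniform probability measure $\nu$. For a symmetric matrix $D\succ0$ and $\mu\in\mathcal P(S)$, put

$$m_{D,\mu}(x)=\int_S e^{x^\top Dy}\,d\mu(y),\qquad E_D(\mu)=\int_S m_{D,\mu}\,d\mu,\qquad J_D(\mu)=\int_S\frac{|\nabla_Sm_{D,\mu}|^2}{m_{D,\mu}}\,d\mu .$$

With value matrix $-D$, a system of $n$ tokens evolves by

$$\dot x_i=-(\mathrm{Id}-x_ix_i^\top)\,\frac{\sum_je^{x_i^\top Dx_j}Dx_j}{\sum_je^{x_i^\top Dx_j}}. \tag{1}$$

Its empirical measure solves the mean-field equation

$$\partial_t\mu_t=\operatorname{div}_S\big(\mu_t\nabla_S\log m_{D,\mu_t}\big),\qquad \tfrac{d}{dt}E_D(\mu_t)=-2J_D(\mu_t). \tag{2}$$

We use the following standard facts (see Burger et al., 2025; Kachaiev et al., 2026).

- The form $\|\sigma\|_D^2=\iint e^{x^\top Dy}\,d\sigma\,d\sigma$ is positive on nonzero signed measures. Hence $E_D$ has a unique minimizer $\mu_D^\star$, and every $\mu$ with constant potential $m_{D,\mu}$ equals $\mu^\star_D$.
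- The gap $e_D(\mu)=E_D(\mu)-E_D(\mu_D^\star)$ tends to zero exactly when $\mu\rightharpoonup\mu_D^\star$.
- The map $(D,\mu)\mapsto m_{D,\mu}$ is continuous from the weak topology into every $C^k(S)$.
- The solution of (2) is the image of $\mu_0$ under a flow of diffeomorphisms, and it depends continuously on $\mu_0$.

We write $H(\mu)=\int\log(d\mu/d\nu)\,d\mu\in[0,\infty]$ for the entropy relative to $\nu$.

**Two-level interactions.** We call $D\succ0$ *two-level* if it has at most two distinct eigenvalues. In suitable orthonormal coordinates $x=(x',x'')\in\mathbb R^p\times\mathbb R^q$,

$$D=\operatorname{diag}(a\,\mathrm{Id}_p,\ b\,\mathrm{Id}_q),\qquad a,b>0,\quad 1\le p\le q,\quad p+q=d. \tag{3}$$

We assume $d\ge3$ throughout, so $q\ge2$.

**Stable states.** We call $\mu$ *stable* if it is second-order stationary, that is, if

$$\nabla_Sm_{D,\mu}(x)=0\quad\text{and}\quad\nabla_S^2m_{D,\mu}(x)\succeq0\qquad\text{for all }x\in\operatorname{supp}\mu .$$

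Degenerate Hessians and singular measures are allowed. Let $\lambda_-(M)$ be the negative part of the smallest eigenvalue of $M$. Stability is equivalent to the vanishing of the residual

$$R_D(\mu)=\int_S\Big(|\nabla_Sm_{D,\mu}|+\lambda_-(\nabla_S^2m_{D,\mu})\Big)\,d\mu ,$$

which is continuous in $(D,\mu)$.

## 3 STABLE STATES AND CONVERGENCE OF THE INNER FLOW

Our main result classifies the stable states.

**Theorem 3.1 (No spurious stable states).** *Let $d\ge3$ and let $D\succ0$ be two-level. Then $\mu\in\mathcal P(S)$ is stable if and only if $\mu=\mu_D^\star$.*

*Proof.* A first variation shows that $\mu_D^\star$ is supported on global minima of its potential (Anonymous, 2026, Lemma 3.1), so it is stable. Conversely, let $\mu$ be stable and write $m=m_{D,\mu}$. It suffices to show that $m$ is constant.

*Step 1: symmetry.* The group $G=SO(p)\times SO(q)$ commutes with $D$. Let $Z$ belong to its Lie algebra, and set

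$$\mu^\tau=(e^{\tau Z})_\#\mu,\qquad F(\tau)=\int m(e^{\tau Z}x)\,d\mu(x).$$

Stability gives $F'(0)=0$ and $F''(0)\ge0$. Since $G$ preserves $\|\cdot\|_D$,

$$\|\mu^\tau-\mu\|_D^2=2\big(F(0)-F(\tau)\big)\le o(\tau^2)\qquad(\tau\to0).$$

For fixed $\tau$, the triangle inequality gives $\|\mu^\tau-\mu\|_D\le k\|\mu^{\tau/k}-\mu\|_D$, which tends to zero as $k\to\infty$. Since $G$ is connected, $\mu$ and $m$ are $G$-invariant.

*Step 2: reduction to finitely many strict minima.* Fix unit vectors $e'\in\mathbb R^p$ and $e''\in\mathbb R^q$. Each $G$-orbit in $S$ contains exactly one point

$$x(\psi)=(\cos\psi\,e',\ \sin\psi\,e''),\qquad\psi\in[0,\ell],$$

where $\ell=\pi$ if $p=1$ and $\ell=\pi/2$ if $p\ge2$. Call $\psi$ *marked* if its orbit lies in $\operatorname{supp}\mu$. The function $\phi(\psi)=m(x(\psi))$ is real analytic on $\mathbb R$, and $\phi'=0$, $\phi''\ge0$ at every marked angle.

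Suppose that $m$ is not constant. Then only finitely many angles are marked. Denote those in the interior by $\psi_1<\dots<\psi_N$, where $N\ge0$. Either endpoint may also be marked.

Let $s(x)=x_1$ if $p=1$, and $s(x)=|x'|^2$ if $p\ge2$. Define a $G$-invariant polynomial $w$ on $\mathbb R^d$ as the product of the following factors:

- $(s-s(x(\psi_i)))^2$, for each $i=1,\dots,N$;
- $\pm(s-s(x(\psi)))$, for each marked endpoint $\psi$, with the sign that makes the factor nonnegative on $S$.

The function $w(x(\psi))$ is nonnegative and has a zero of order exactly two at every marked angle. Thus, for every $\lambda>0$,

$$\tilde\phi(\psi)=\phi(\psi)+\lambda w(x(\psi))\quad\text{has a strict local minimum at every marked angle.} \tag{4}$$

*Step 3: the potential as a far field.* Let $\Gamma(z)=|z|^{1-d/2}K_{d/2-1}(|z|)$, where $K_{d/2-1}$ is the modified Bessel function. This function is positive and solves $\Delta\Gamma=\Gamma$ away from the origin. Up to positive constants, it behaves like $|z|^{2-d}$ at zero and like $|z|^{(1-d)/2}e^{-|z|}$ at infinity. Therefore

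$$\frac{\Gamma(rx-y)}{\Gamma(rx)}\longrightarrow e^{x\cdot y}\qquad(r\to\infty),$$

uniformly for $x\in S$ and bounded $y$. By interior elliptic estimates, the derivatives in $y$ converge too. In particular, $(w(-\nabla)\Gamma)(rx)/\Gamma(rx)\to w(x)$. Define

$$V(z)=\frac1{\Gamma(z)}\left(\int_S\Gamma(z-Dy)\,d\mu(y)+\lambda\,(w(-\nabla)\Gamma)(z)\right).$$

Fix $c_*$ with $0<c_*<\min m$. Choose first $0<r_0<\min(a,b)$, and then $\lambda>0$, so small that $V<c_*$ on $\{|z|=r_0\}$. This is possible because $\Gamma$ blows up at the origin.

The function $V$ is $G$-invariant. It is smooth away from the origin and from the finitely many orbits that form $D(\operatorname{supp}\mu)$. These orbits have codimension at least two in $\mathbb R^d$ and carry invariant measures. By Fatou's lemma, $V$ tends to $+\infty$ at each of them. Hence $u(r,\psi)=V(rx(\psi))$ extends to a continuous function

$$u:Q=[r_0,\infty]\times[0,\ell]\to(-\infty,+\infty],\qquad u(\infty,\cdot)=\tilde\phi>c_*,\qquad u(r_0,\cdot)<c_* .$$

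The rectangle $Q$ is a topological closed disc. We call the points where $u=+\infty$ *charges*. By (3), exactly $N$ charges lie in the interior of $Q$. Any other charge lies on a side $\psi=0$ or $\psi=\ell$, and then that endpoint is marked.

For every $c\ge c_*$, we claim that:

- **(a)** every component of $\{u>c\}$ contains a charge;
- **(b)** every component of $\{u<c\}$ meets the inner side $\{r=r_0\}$.

Suppose that a component violates (a) or (b). Its part with $r<\infty$ lifts to a nonempty open subset of $\{|z|>r_0\}$. On this set, $Y=|V-c|\,\Gamma$ is positive and solves $\Delta Y=Y$. It vanishes on the boundary and tends to zero at infinity. It therefore attains a positive interior maximum, where $\Delta Y\le0<Y$. This contradiction proves the claim.

*Step 4: counting.* The angles $\psi_1,\dots,\psi_N$ cut $[0,\ell]$ into $N+1$ closed intervals $I_0,\dots,I_N$. Each has at least one marked end. Let $\xi_i$ maximize $\tilde\phi$ on $I_i$. By (4), we can choose a level $c_i<\tilde\phi(\xi_i)$ that exceeds the value of $\tilde\phi$ at every marked end of $I_i$. In particular, $c_i>c_*$. Let $\Omega_i$ be the component of $\{u>c_i\}$ that contains $(\infty,\xi_i)$.

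We use two topological facts. Connected relatively open subsets of $Q$ are path connected. Two paths in a closed disc must meet if their endpoints alternate along the boundary.

First, the sets $\Omega_i$ are pairwise disjoint. Suppose that $\Omega_i$ meets $\Omega_j$, with $i\ne j$ and $c_i\le c_j$. Then $\Omega_j\subset\Omega_i$, so a path in $\{u>c_i\}$ joins $(\infty,\xi_i)$ to $(\infty,\xi_j)$. The end $\psi$ of $I_i$ that faces $I_j$ is marked. It lies strictly between $\xi_i$ and $\xi_j$, and $\tilde\phi(\psi)<c_i$. By (b), a path in $\{u<c_i\}$ joins $(\infty,\psi)$ to the inner side. The two paths must meet, which is impossible.

Second, no $\Omega_i$ contains a boundary charge. Suppose that it contains a charge $(r,0)$; the other side is treated in the same way. Then $0$ is marked, so the left end $\psi$ of $I_i$ is marked, even when $i=0$. A path in $\Omega_i$ joins $(r,0)$ to $(\infty,\xi_i)$. By (b), a path in $\{u<c_i\}$ joins the inner side to $(\infty,\psi)$. Along $\partial Q$, the endpoints occur in the order: inner point, $(r,0)$, $(\infty,\psi)$, $(\infty,\xi_i)$. Again the two paths must meet, which is impossible.

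By (a), each of the $N+1$ disjoint sets $\Omega_i$ contains an interior charge. There are only $N$ such charges. Hence $m$ is constant. ∎

Compactness of $\mathcal P(S)$ and continuity of $R_D$ and $e_D$ give a uniform version.

**Corollary 3.2.** *Let $\mathcal D$ be a compact set of two-level positive-definite matrices. There is a nondecreasing function $\omega$, with $\omega(r)\to0$ as $r\downarrow0$, such that*

$$e_D(\mu)\le\omega(R_D(\mu))\qquad\text{for all }D\in\mathcal D,\ \mu\in\mathcal P(S).$$

This bound plays the role of a dissipation inequality. It includes a curvature term, and in exchange it holds for every measure.

**Theorem 3.3 (Convergence at fixed parameters).** *Let $d\ge3$, let $D\succ0$ be two-level, and put $\Lambda=\|D\|_{\rm op}$.*

1. *For every $n$ and almost every input in $S^n$, the solution of (1) converges, and the empirical measure $\mu^n_\infty$ of its limit satisfies*
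$$e_D(\mu^n_\infty)\le\omega\big(\Lambda(1+\Lambda)e^\Lambda/n\big).$$
*In particular, $\mu_\infty^n\rightharpoonup\mu_D^\star$ as $n\to\infty$.*
2. *The solution of (2) converges weakly to $\mu_D^\star$ for a dense $G_\delta$ set of initial laws in $\mathcal P(S)$, with the weak topology.*
3. *The solution of (2) converges weakly to $\mu_D^\star$ whenever $\mu_0\ll\nu$ and $\mu_0$-almost every token has a limit. It also does so whenever $H(\mu_t)=O(\sqrt t)$.*

The proof is in Appendix B.

**Discussion of the assumptions.** Parts 1 and 2 assume nothing about the trajectory. Part 1 applies almost surely to independent tokens drawn from any density. Part 3 is conditional, but it requires no lower bound on the density. The two-level hypothesis makes the orbit space of $\mathbb R^d$ planar, which Step 4 needs. The hypothesis $d\ge3$ supplies the continuous rotations used in Step 1.

## 4 TRAINING DYNAMICS: COUPLING THE OUTER LOOP

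We now let the matrix move and add a vanishing noise to the tokens:

$$\partial_t\mu_t=\operatorname{div}_S\big(\mu_t\nabla_S\log m_{D_t,\mu_t}\big)+\varepsilon_t\Delta_S\mu_t,\qquad h_t:=e_{D_t}(\mu_t). \tag{6}$$

Here $\mu_t$ is the law of the associated McKean–Vlasov diffusion. Fix $0<\delta\le1$ and $0<\gamma<\delta/2$. We take $\varepsilon_t$ positive and continuous, with

$$\exp(-t^\gamma)\le\varepsilon_t\le Ct^{-\delta}\qquad\text{for all large }t. \tag{7}$$

**Theorem 4.1 (Global tracking).** *Let $d\ge3$. Let $D_t$ be a locally Lipschitz path in a compact set of two-level positive-definite matrices, with $\|\dot D_t\|\le C(1+t)^{-\delta}$, and assume (7). Then $h_t\to0$ for every $\mu_0\in\mathcal P(S)$.*

The eigenvalues and eigenspaces may all move, and $D_t$ need not converge. The initial law may be atomic. For a fixed matrix, the theorem gives $\mu_t\rightharpoonup\mu_D^\star$ with noise as small as $\exp(-t^\gamma)$, for any $\gamma<1/2$.

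To apply this to the bilevel problem, let $\mathcal L(\theta)=F(\mu^\star_{D_\theta},\theta)$ be the equilibrium loss. As in Anonymous (2026), we couple (6), with $D_t=D_{\theta_t}$, to

$$\dot\theta_t=-\eta_t\,\mathcal I(\mu_t,\theta_t),\qquad\eta_t=\eta_0(1+t)^{-\delta}. \tag{8}$$

**Assumption 4.2.** *The parameters remain in an open set $\Theta$. The map $\theta\mapsto D_\theta$ is Lipschitz from $\Theta$ into a compact set of two-level positive-definite matrices. The loss $\mathcal L$ is $C^1$ and bounded below, with bounded gradient. For all $\mu$ and $\theta$,*

$$\|\mathcal I(\mu,\theta)-\nabla\mathcal L(\theta)\|\le C_{\mathcal I}\sqrt{e_{D_\theta}(\mu)}. \tag{9}$$

Anonymous (2026, Appendix E) verifies (9) for a trained temperature and for a trained rotation of the matrix.

**Theorem 4.3 (Outer stationarity from any initial law).** *Let $d\ge3$ and $0<\delta<1$, and assume (7). Every solution of (6) and (8) that satisfies Assumption 4.2 has*

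$$h_t\to0\qquad\text{and}\qquad\frac1T\int_0^T\|\nabla\mathcal L(\theta_t)\|^2\,dt\to0 .$$

Both theorems are proved in Appendix C. The noise serves only to keep $H(\mu_t)=O(t^\gamma)$. A cluster with that entropy cannot stay at an unstable point for much longer than $t^\gamma$. The parameters barely move on this time scale, so Theorem 3.1 forces the energy down.

## 5 AN EXPLICIT FAILURE WITHOUT NOISE

One might expect slow training to make the noise unnecessary. It does not.

**Theorem 5.1 (Slow training can trap the tokens).** *For every $d\ge3$, there is a training problem on $\Theta=\mathbb R$ that satisfies Assumption 4.2 and has the following property. For every $\eta_0>0$ and $0\le\delta<1$, there is a smooth, strictly positive initial density for which the solution of (6) and (8), with $\varepsilon_t\equiv0$ and $\theta_0=0$, satisfies*

$$\inf_{t\ge0}h_t>0,\qquad\lim_{T\to\infty}\frac1T\int_0^T|\mathcal L'(\theta_t)|^2\,dt=4-2\sqrt3 .$$

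The construction is in Appendix D. Most tokens lie near the two subspheres $\{x'=0\}$ and $\{x''=0\}$, while the eigenvalues $(a,b)$ alternate between $(A,1)$ and $(1,A)$. No matrix on this path has a spurious stable state. However, each subsphere attracts at a rate of order $A^2$ in one phase, whereas the softmax limits its repulsion to order $A$ at all times. Contraction wins on average. Slowing the parameters lengthens both phases by the same factor.

The example uses rotationally symmetric data and an oracle designed to keep $\theta$ moving. It does not contradict the training theorem of Anonymous (2026), which assumes a dissipation inequality along the coupled trajectory. It shows that the absence of stable traps at each fixed parameter cannot replace that assumption.

## 6 RELATED WORK

**Attention landscapes.** Burger et al. (2025) study the energy $E_D$ and conjecture that its minimizer has full support. Kachaiev et al. (2026) prove this for every $D\succ0$, using the operator $\Delta-1$ inside the ellipsoid bounded by $DS$. They also show that every other stationary measure is singular. Theorem 3.1 concerns those singular measures: for two-level matrices in $d\ge3$, none is stable. Step 3 uses the same operator outside a small ball.

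Kuehn and Yoon (2026) analyze finite-token equilibria aligned with eigenvectors. Second-order tests along rotations are standard in synchronization (Markdahl et al., 2018; Criscitiello et al., 2024), and Step 1 is of this type. It already settles the isotropic case. The new part of Theorem 3.1 is the anisotropic case in Steps 2–4. Those steps draw on the use of level sets for planar elliptic equations (Alessandrini, 1987) and on the variation-diminishing principle (Karlin, 1968).

**Kernel-discrepancy flows.** Arbel et al. (2019) prove convergence under a bound along the trajectory. Chizat et al. (2026) prove global convergence for the Coulomb kernel and local convergence for smoother Riesz kernels. The first alternative in Theorem 3.3(3) follows the conditional form of Chizat and Bach (2018). General annealing results for mean-field Langevin dynamics use noise of order $1/\log t$ (Chizat, 2022). Theorem 3.1 is what permits the much smaller noise in (7).

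**Saddles and moving parameters.** Avoidance of strict saddles is classical; see Lee et al. (2016) and, for attention, Geshkovski et al. (2025). Lemma A.1 uses the two-trajectory argument of Jin et al. (2017). Section 5 exploits delayed loss of stability (Neishtadt, 1987), which is known to be sensitive to very small noise (Berglund and Gentz, 2002). The coupled training scheme comes from Marion et al. (2025) and Anonymous (2026).

## 7 CONCLUSION

For two-level interactions in dimension at least three, repulsive attention has exactly one stable token distribution. Almost every large finite input therefore ends near the mean-field minimizer. During training, a vanishing noise makes every initial law follow that minimizer. Without noise, the parameter motion itself can hold the tokens away from it.

**Limitations.** We obtain no convergence rates, because $\omega$ comes from compactness. We make no claim for $d=2$ or for three or more distinct eigenvalues; the latter case includes the anisotropic experiments of Anonymous (2026). We also do not prove that the noiseless mean-field flow converges from every absolutely continuous initial law.

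## REFERENCES

G. Alessandrini. Critical points of solutions of elliptic equations in two variables. *Ann. Scuola Norm. Sup. Pisa*, 14, 1987.

Anonymous. Convergence of mean-field transformers and bilevel training dynamics in the repulsive regime. Submission to ICLR 2027, 2026.

M. Arbel, A. Korba, A. Salim, and A. Gretton. Maximum mean discrepancy gradient flow. *NeurIPS*, 2019.

N. Berglund and B. Gentz. Pathwise description of dynamic pitchfork bifurcations with additive noise. *Probab. Theory Related Fields*, 122, 2002.

M. Burger, S. Kabri, Y. Korolev, T. Roith, and L. Weigand. Analysis of mean-field models arising from self-attention dynamics in transformer architectures with layer normalization. *Phil. Trans. R. Soc. A*, 383, 2025.

L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. *TMLR*, 2022.

L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.

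L. Chizat, M. Colombo, R. Colombo, and X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.

C. Criscitiello, Q. Rebjock, A. D. McRae, and N. Boumal. Synchronization on circles and spheres with nonlinear interactions. arXiv:2405.18273, 2024.

B. Geshkovski, C. Letrouit, Y. Polyanskiy, and P. Rigollet. A mathematical perspective on transformers. *Bull. Amer. Math. Soc.*, 62, 2025.

C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

O. Kachaiev, M. Burger, S. Kabri, Y. Korolev, and T. Roith. Equilibrium measures for anisotropic exponential interaction energies with applications to transformers. arXiv:2611.19518, 2026.

S. Karlin. *Total Positivity*. Stanford University Press, 1968.

C. Kuehn and J. Yoon. Spectral selection in symmetric self-attention dynamics. arXiv:2604.26085, 2026.

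J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.

S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Bologna, 1984.

P. Marion et al. Implicit diffusion: efficient optimization through stochastic sampling. *AISTATS*, 2025.

J. Markdahl, J. Thunberg, and J. Gonçalves. Almost global consensus on the $n$-sphere. *IEEE Trans. Automat. Control*, 63, 2018.

A. I. Neishtadt. Persistence of stability loss for dynamical bifurcations I. *Differential Equations*, 23, 1987.

## A ESCAPE FROM UNSTABLE POINTS

**Lemma A.1.** *Let $v=-\operatorname{grad}f$, with $f$ smooth on a compact Riemannian manifold. Suppose that $v(x_0)=0$ and that the Hessian of $f$ at $x_0$ has a negative eigenvalue. There are an open neighborhood $U$ of $x_0$ and constants $c,C,\kappa_0>0$ with the following property. For every continuous family of vector fields with $\sup_{t\le T}\|v_t-v\|_{C^1}\le\kappa_0$, the points whose trajectories stay in $U$ during $[0,T]$ form a set of volume at most $Ce^{-cT}$.*

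*Proof.* Use a chart in which the linearization $M$ of $v$ at $x_0$ is symmetric. Let $\lambda$ be its smallest positive eigenvalue. Write $z=z_++z_-$ for the decomposition into its positive and nonpositive spectral subspaces. Take $U$ to be a small coordinate ball, and take $\kappa_0$ small.

The difference $z$ of two trajectories in $U$ then solves $\dot z=(M+B_t)z$, with $\|B_t\|\le\lambda/4$. Hence

$$\frac d{dt}\big(|z_+|^2-|z_-|^2\big)\ge2\lambda|z_+|^2-\frac\lambda2|z|^2\ge\frac\lambda2\big(|z_+|^2-|z_-|^2\big).$$

If $z_-(0)=0$, this gives $|z(0)|\le e^{-\lambda T/4}\operatorname{diam}U$. Thus every slice of the set in question parallel to the positive subspace has exponentially small diameter. Fubini's theorem concludes the proof. ∎

**Lemma A.2.** *Let $\mu_t$ solve (6) with $\varepsilon_t\ge0$, and with $D_t$ in a compact set of two-level positive-definite matrices. Suppose that intervals $W_j=[t_j,t_j+T_j]$, with $T_j\to\infty$, satisfy*

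$$\frac{H(\mu_{t_j})}{T_j}\to0,\qquad T_j\int_{W_j}J_{D_t}(\mu_t)\,dt\to0,\qquad\int_{W_j}\big(\|\dot D_t\|+\varepsilon_t\big)\,dt\to0. \tag{10}$$

*Then $h_{t_j}\to0$.*

*Proof.* By compactness, we may assume that $(D_{t_j},\mu_{t_j})\to(D,\mu)$. We must show that $\mu=\mu_D^\star$. Put $v_t=-\nabla_S\log m_{D_t,\mu_t}$ and $v=-\nabla_S\log m_{D,\mu}$.

On $W_j$, represent a token as $X_t=O_tY_t$, as follows. The process $O_t$ is a time-changed Brownian motion on $SO(d)$ that starts at the identity at time $t_j$. It is normalized so that $O_tx$ has generator $\varepsilon_t\Delta_S$. The point $Y_{t_j}\sim\mu_{t_j}$ is independent of $O$, and

$$\dot Y_t=O_t^{-1}v_t(O_tY_t).$$

Then $X_t$ has law $\mu_t$. By (10), $\sup_{W_j}\|O_t-\mathrm{Id}\|\to0$ in probability, and

$$\mathbb E\int_{W_j}|\dot Y_t|\,dt\le C\Big(T_j\int_{W_j}J_{D_t}(\mu_t)\,dt\Big)^{1/2}\to0. \tag{11}$$

It follows that $(D_t,\mu_t)\to(D,\mu)$, and that $v_t\to v$ in $C^2$, uniformly on $W_j$. The average of $J_{D_t}(\mu_t)$ over $W_j$ tends to zero. Hence $J_D(\mu)=0$, and $v$ vanishes on $\operatorname{supp}\mu$.

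Suppose that $\mu\ne\mu_D^\star$. By Theorem 3.1, some $x_0\in\operatorname{supp}\mu$ satisfies the hypotheses of Lemma A.1 with $f=\log m_{D,\mu}$. Let $U$ be the resulting neighborhood. Since $x_0\in\operatorname{supp}\mu$, (11) shows that the probability that $Y_t$ stays in $U$ throughout $W_j$ is bounded below by a positive constant, for large $j$.

On the other hand, condition on a path $O$ that stays sufficiently close to the identity. For large $j$, Lemma A.1 applies to the equation for $Y$. The set $\Sigma$ of initial points that stay in $U$ then has $\nu(\Sigma)\le Ce^{-cT_j}$. The entropy inequality gives

$$\mu_{t_j}(\Sigma)\le\frac{H(\mu_{t_j})+\log2}{cT_j-\log C}\longrightarrow0,$$

uniformly in such paths. The other paths have probability tending to zero. This contradicts the lower bound. ∎

## B PROOF OF THEOREM 3.3

**Part 1.** Regard $E_D$ as an analytic function on $S^n$, and write $m$ for the potential of the empirical measure. Equation (1) is the gradient flow of $E_D$ in the analytic metric $\frac2n\sum_im(x_i)|v_i|^2$. Every trajectory of an analytic gradient flow on a compact analytic manifold converges to a critical point (Łojasiewicz, 1984).

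Cover the critical points that have a negative Hessian direction by countably many neighborhoods from Lemma A.1. A trajectory converging to such a point stays in one of these neighborhoods from some integer time on. By that lemma, and because the time-$t$ maps are diffeomorphisms, such trajectories start in a null set.

For every other input, the limit has a positive-semidefinite Hessian. Moving only $x_i$, along the geodesic with unit initial velocity $v$, gives

$$0\le\nabla_S^2m(x_i)[v,v]+\frac1n\,e^{x_i^\top Dx_i}\big(v^\top Dv+(v^\top Dx_i)^2\big).$$

Also $\nabla_Sm(x_i)=0$ for all $i$. Thus $R_D(\mu_\infty^n)\le\Lambda(1+\Lambda)e^\Lambda/n$, and Corollary 3.2 applies.

**Part 2.** For each integer $k\ge1$, the set

$$\{\mu_0:\ e_D(\mu_t)<1/k\text{ for some }t\}$$

is weakly open, by continuous dependence on $\mu_0$. By Part 1, it contains the empirical measure of almost every $n$-token input once $n$ is large. It is therefore dense. By Baire's theorem, the intersection over $k$ is a dense $G_\delta$. On this intersection $e_D(\mu_t)\to0$, since the energy is nonincreasing.

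**Part 3.** Suppose first that $\mu_0\ll\nu$ and that almost every token converges. Then $\mu_t$ has a weak limit $\mu$, and the velocity fields converge in $C^1$. Since $J_D(\mu_t)$ is integrable in time, $J_D(\mu)=0$.

If $\mu\ne\mu_D^\star$, Theorem 3.1 provides a point $x_0\in\operatorname{supp}\mu$ to which Lemma A.1 applies, with neighborhood $U$. A positive mass of tokens converges to points of $U$. For some large $t_0$, a set of positive $\mu_{t_0}$-mass therefore stays in $U$ at all later times. This set is $\nu$-null by Lemma A.1, which contradicts $\mu_{t_0}\ll\nu$.

Suppose instead that $H(\mu_t)=O(\sqrt t)$. Put $\alpha_j=\int_j^{2j}J_D(\mu_t)\,dt$, so that $\alpha_j\to0$. Choose $L_j\to\infty$ with $L_j\le\sqrt j$ and $L_j^2\alpha_j\to0$, and set $T_j=L_j\sqrt j$. The interval $[j,2j]$ contains $\lfloor\sqrt j/L_j\rfloor$ non-overlapping windows of length $T_j$. On one of them,

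$$T_j\int J_D(\mu_t)\,dt\le2L_j^2\alpha_j\to0 .$$

These windows satisfy (10). Lemma A.2 and monotonicity of the energy give $e_D(\mu_t)\to0$. ∎

## C PROOFS OF THEOREMS 4.1 AND 4.3

### C.1 Entropy bound

For $t>0$, parabolic regularity gives a smooth positive density $\rho_t$. Put $\mathcal F_t=\int|\nabla_S\rho_t|^2/\rho_t\,d\nu$. Integration by parts gives

$$\frac d{dt}H(\mu_t)=\int\Delta_S\log m_{D_t,\mu_t}\,d\mu_t-\varepsilon_t\mathcal F_t\le C-\varepsilon_t\mathcal F_t .$$

Fix $r>2$ such that $H^1(S)$ embeds in $L^r(S)$. By Jensen's inequality and this embedding,

$$H(\mu_t)\le\frac r{r-2}\log\|\sqrt{\rho_t}\|_{L^r}^2\le\frac r{r-2}\log\big(C(1+\mathcal F_t)\big).$$

Thus $\frac d{dt}H(\mu_t)\le C-c\,\varepsilon_te^{cH(\mu_t)}$ for some $c>0$. By (7), there is a constant $C'$ such that this derivative is negative whenever $t$ is large and $H(\mu_t)\ge C't^\gamma$. Hence

$$H(\mu_t)=O(t^\gamma). \tag{12}$$

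### C.2 Descent on windows

The minimum energy is Lipschitz in $D$ on compact sets. The noise contributes $2\varepsilon_t\int\Delta_Sm_{D_t,\mu_t}\,d\mu_t=O(\varepsilon_t)$ to the derivative of the energy. Therefore, for large $t$ and all $t'\ge t$,

$$h_{t'}\le h_t-2\int_t^{t'}J_{D_s}(\mu_s)\,ds+C(t'-t)\,t^{-\delta}. \tag{13}$$

Fix $\kappa\in(\gamma,\delta/2)$ and $\bar h>0$. We claim that there is $c>0$ such that, for all large $t$,

$$h_t\ge\bar h\quad\Longrightarrow\quad\int_t^{t+t^\kappa}J_{D_s}(\mu_s)\,ds\ge ct^{-\kappa}.$$

Otherwise there would be windows $[t_j,t_j+t_j^\kappa]$, with $t_j\to\infty$ and $h_{t_j}\ge\bar h$, that satisfy the second condition in (10). They satisfy the first condition by (12), and the third because $\kappa<\delta$. This contradicts Lemma A.2.

Since $2\kappa<\delta$, we have $t^{\kappa-\delta}=o(t^{-\kappa})$. The claim and (13) then give, for large $t$,

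$$h_t\ge\bar h\quad\Longrightarrow\quad h_{t+t^\kappa}\le h_t-ct^{-\kappa}.$$

In every case, $h$ increases by at most $Ct^{\kappa-\delta}=o(1)$ within such a window.

Define $t_{j+1}=t_j+t_j^\kappa$, starting from a large $t_0$. Then $t_j\asymp j^{1/(1-\kappa)}$, and $\sum_jt_j^{-\kappa}=\infty$ because $\kappa<1/2$. Hence $h_{t_j}<\bar h$ for infinitely many $j$. After each such time, $h$ stays below $\bar h+o(1)$. So $\limsup h_t\le\bar h$. Since $\bar h$ was arbitrary, Theorem 4.1 follows. ∎

### C.3 Outer stationarity

The energy gap is uniformly bounded, so (9) makes $\mathcal I$ bounded. Thus $\|\dot D_t\|\le C\eta_t$, and Theorem 4.1 gives $h_t\to0$. As in Anonymous (2026), (9) and Young's inequality give

$$\frac d{dt}\mathcal L(\theta_t)\le-\frac{\eta_t}2\|\nabla\mathcal L(\theta_t)\|^2+\frac{C_{\mathcal I}^2}2\eta_th_t .$$

Integrating, and using that $\eta_t$ decreases, we obtain

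$$\eta_T\int_0^T\|\nabla\mathcal L(\theta_t)\|^2\,dt\le2\big(\mathcal L(\theta_0)-\inf\mathcal L\big)+C_{\mathcal I}^2\int_0^T\eta_th_t\,dt=o(T^{1-\delta}).$$

Dividing by $T\eta_T\asymp T^{1-\delta}$ proves Theorem 4.3. ∎

## D PROOF OF THEOREM 5.1

**Reduction to one variable.** Fix a splitting as in (3), and consider measures invariant under $O(p)\times O(q)$. The flow preserves this invariance. In this appendix, $s=|x'|^2\in[0,1]$ for every $p$. Let $f_k(z)$ be the average of $\cosh(\sqrt z\,\xi_1)$ over $\xi\in\mathbb S^{k-1}$. This function is entire, and for $z\ge0$,

$$f_k(0)=1,\qquad f_k'(0)=\frac1{2k},\qquad f_k(z)\le e^{\sqrt z},\qquad zf_k'(z)\le\tfrac12\sqrt z\,f_k(z).$$

If $\bar\mu$ is the law of $s$ under $\mu$, the potential equals

$$\phi(s)=\int f_p(a^2s\sigma)\,f_q\big(b^2(1-s)(1-\sigma)\big)\,d\bar\mu(\sigma).$$

Since $|\nabla_Ss|^2=4s(1-s)$, each token with $0<s<1$ satisfies

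$$\frac d{dt}\log\frac s{1-s}=-4(\log\phi)'(s). \tag{14}$$

Let $\mu^\circ$ be the invariant measure with $\bar\mu=\frac12(\delta_0+\delta_1)$. Its potential is

$$\phi^\circ(s)=\tfrac12\big(f_p(a^2s)+f_q(b^2(1-s))\big).$$

Define the rates $c_0=(\log\phi^\circ)'(0)$ and $c_1=-(\log\phi^\circ)'(1)$. The bounds on $f_k$ give

$$c_0\ge\frac{a^2}{2d(1+e^b)}-\frac b2,\qquad c_1\ge\frac{b^2}{2d(1+e^a)}-\frac a2. \tag{15}$$

**The training problem.** Put $A=100d$. Choose smooth $2\pi$-periodic functions $a,b:\mathbb R\to[1,A]$ such that

$$(a,b)=(A,1)\ \text{on }[0,\pi/2],\qquad(a,b)=(1,A)\ \text{on }[\pi,3\pi/2].$$

They define $D_\theta$ through (3).

The proof of Theorem 3.1 shows that minimizers have constant potential, whereas $\phi^\circ$ is strictly convex. By compactness, $h^\circ=\min_\theta e_{D_\theta}(\mu^\circ)>0$. Set

$$F(\mu,\theta)=\mathcal L(\theta)=\cos\theta,\qquad\mathcal I(\mu,\theta)=-\sin\theta-2\min\Big\{1,\frac{2e_{D_\theta}(\mu)}{h^\circ}\Big\}.$$

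Assumption 4.2 holds with $C_{\mathcal I}=2\sqrt{2/h^\circ}$. The oracle is Lipschitz, so the coupled system is well posed.

**Averaging.** As long as $h_t\ge h^\circ/2$, the parameter solves $\dot\theta=\eta_t(2+\sin\theta)$. Let $\bar\theta_t$ be the global solution of this equation with $\bar\theta_0=0$. In the time variable $\tau=\int_0^t\eta_s\,ds$, it is periodic modulo $2\pi$, with period $2\pi/\sqrt3$.

For a continuous $2\pi$-periodic function $g$, let $\langle g\rangle$ be its mean over one such period:

$$\langle g\rangle=\frac{\sqrt3}{2\pi}\int_0^{2\pi}\frac{g(\theta)}{2+\sin\theta}\,d\theta .$$

The function $g(\bar\theta)-\langle g\rangle$ has a bounded antiderivative in $\tau$. Integrating by parts against the monotone function $1/\eta_t$ gives

$$\int_0^tg(\bar\theta_s)\,ds=\langle g\rangle\,t+O(1/\eta_t)=\langle g\rangle\,t+o(t). \tag{16}$$

Each of the two arcs $[0,\pi/2]$ and $[\pi,3\pi/2]$ takes at least $1/12$ of the period. By (15), both rates are always at least $-A/2$, and each is at least $A^2/(8d)-1/2$ on one arc. Therefore

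$$\langle c_i\rangle\ge\frac1{12}\Big(\frac{A^2}{8d}-\frac12\Big)-\frac A2\ge2\qquad(i=0,1).$$

By (16), there is $C_0\ge0$, depending on $\eta_0$ and $\delta$, such that

$$\int_0^t\big(c_i(\bar\theta_s)-1\big)\,ds\ge-C_0\qquad\text{for all }t\ge0,\ i=0,1. \tag{17}$$

**The trap.** By continuity, we can choose $\kappa\in(0,1/4)$ with the following property. If an invariant measure gives mass at least $\frac12-\kappa$ to each of $\{s\le\kappa\}$ and $\{s\ge1-\kappa\}$, then for all $\theta$ its energy gap exceeds $h^\circ/2$, and

$$(\log\phi)'\ge c_0-1\ \text{on }[0,\kappa],\qquad-(\log\phi)'\ge c_1-1\ \text{on }[1-\kappa,1]. \tag{18}$$

Choose $r\in(0,\kappa)$ such that

$$\log\frac r{1-r}+4C_0<\log\frac\kappa{1-\kappa}.$$

Let $\mu_0$ have a smooth, strictly positive, invariant density that gives mass at least $\frac12-\kappa$ to each of $\{s\le r\}$ and $\{s\ge1-r\}$.

Follow the two trajectories of (14) that start at $r$ and $1-r$. Stop when the first reaches $\kappa$ or the second reaches $1-\kappa$. The scalar flow preserves order, so the mass condition holds up to that time. Hence $\theta_t=\bar\theta_t$ and (18) applies. Along the first trajectory, (14) and (17) give

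$$\log\frac{s_t}{1-s_t}\le\log\frac r{1-r}+4C_0<\log\frac\kappa{1-\kappa}.$$

The second trajectory obeys the symmetric bound, so the stopping time is infinite. Thus $h_t\ge h^\circ/2$ and $\theta_t=\bar\theta_t$ for all $t$. Finally, (16) shows that the time average of $|\mathcal L'(\theta_t)|^2$ converges to $\langle\sin^2\rangle=4-2\sqrt3$. ∎
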